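# Complete Robust Shields beyond Safety: Recurrence Is the Exact Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield should admit only policies that meet a specification, and ideally all of them. For robust Markov decision processes (RMDPs), Hamel-De le Court et al. recently achieved both goals for safety formulas. We determine how far this guarantee extends. We construct a shield that is realizable and sound for every ω-regular property, and hence for all of linear temporal logic (LTL). For all recurrence properties, which include safety, reach-avoid, response and Büchi objectives, it is complete and optimal with the error bound known for safety. The error is zero when exact values are used. For the remaining properties, it attains the discounted bound up to an arbitrarily small term. Recurrence is the exact limit: for every other ω-regular property, a single coin of unknown bias rules out every nontrivial completeness guarantee, even for shields with infinite memory. Finally, we extend the guarantees for unknown MDPs to all of LTL and replace a possibly exponential factor in them by a polynomial one.

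## 1 Introduction

A reinforcement learning agent has to try actions in order to learn their effects. A *shield* [2, 3] restricts these trials so that a formal requirement holds whatever the agent learns. A good shield is *sound*, in that every policy it admits meets the requirement. It should also be *complete*, in that it admits every policy that does, so that shielding costs no reward.

Hamel-De le Court, Badings, Abate, Belardinelli and Fabiano [1] construct such a shield for RMDPs and requirements $\mathbb P_{\ge1-p}(\varphi)$, where $\varphi$ is a *safety* formula. The agent carries a risk budget and declares at each step how to divide it among the successor states. This mechanism needs violations to show after finitely many steps. Under the requirement "serve every request eventually", an agent can postpone service forever without spending any budget.

**Contributions: shielding beyond safety.** We keep the notion of shield from [1] and remove the restriction to safety.

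1. We give a realizable and sound shield for every ω-regular property (Theorem 1).
2. For every recurrence property, it satisfies both optimality bounds of [1, Theorem 2], with the same constants. For arbitrary ω-regular properties, the discounted bound holds up to any positive slack, and both bounds hold on MDPs and against finite-memory policies (Theorem 2).
3. Sound and complete shields exist on all finite polytopic RMDPs *if and only if* the property is a recurrence property (Theorem 3 and Corollary 1). In particular, the slack above is unavoidable.
4. We extend [1, Theorems 3 and 4] on unknown MDPs to all ω-regular properties, with no dependence on hitting times (Theorem 4).

**Related work.** Risk budgets for shielding come from [4] and [1]. Other recent shields use learned interval models [5, 6] or recovery policies for regular safety properties [7]. Heck et al. [8] show that shields without auxiliary declarations cannot be both sound and maximally permissive, even for safety. Our impossibility result allows arbitrary declarations.

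For liveness, Anand et al. [9] enforce ω-regular properties surely or almost surely through strategy templates. Baier et al. [10] use certificates as permissive representations of strategies in stochastic parity games. To our knowledge, no earlier shield for RMDPs admits all policies that meet a probability threshold for a liveness property. Falcone et al. [11] identify the recurrence class (there called response) as the enforceable one in a different, non-probabilistic model, where monitors buffer events.

Our counters follow progress measures and permissive strategies for parity games [12, 13]. Pairing a risk bound with a separate progress argument is familiar from supermartingale certificates [14, 15]. Our lower bound adapts the classical link between fairness and well-founded trees [16].

**Overview.** Section 2 fixes notation. Section 3 presents the shield, its guarantees and their limit. Section 4 treats unknown MDPs. Proofs are in the appendices.

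## 2 Preliminaries

An RMDP $\mathcal M$ has a standard Borel state space $S$, an initial state, a finite action set $A$, labels in $\Sigma=2^{AP}$, and nonempty sets $\mathcal P(s,a)\subseteq\Delta(S)$. It is an MDP if these sets are singletons. A policy $\pi$ maps histories to distributions over $A$. An adversary $\theta$ maps a history ending in $s$ and an action $a$ to an element of $\mathcal P(s,a)$. All maps are Borel, and we assume that an adversary exists. The resulting law on paths is $\Pr_{\pi,\theta}$.

The expected return is $J^\gamma_\theta(\pi)=\mathbb E_{\pi,\theta}\sum_t\gamma^tR(s_t,a_t)$. As in [1], we use two regimes:

- $\gamma=1$, and on every path the sum converges and has absolute value at most $B$. We put $K=2B$.
- $0<\gamma<1$ and $|R|\le Z$. We put $K=2Z/(1-\gamma)$.

In both, the returns of two paths differ by at most $K$.

**Abstractions.** An *abstraction* is a map $\alpha$ from $S$ onto a finite set $\Xi$ such that the label of $s$ and the sets $\{\mu\circ\alpha^{-1}:\mu\in\mathcal P(s,a)\}$ depend on $s$ only through $\alpha(s)$. These sets define the quotient $\mathcal M/\alpha$. Following [1], $\mathcal M$ is *conditionally deterministic* if each abstract history $h$ has a concrete lift $\chi(h)$ such that, under every policy and adversary, the concrete history is almost surely the lift of the abstract one. This always holds when $\alpha$ is the identity.

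**Specifications.** Let $\varphi$ be ω-regular. A policy *satisfies* $\Phi=\mathbb P_{\ge1-p}(\varphi)$ if it violates $\varphi$ with probability at most $p$ under every adversary. We represent $\varphi$ by a deterministic parity automaton with states $Q$ and priorities in $\{1,\dots,2d\}$. It accepts if the largest priority seen infinitely often is even. If $d=1$ is possible, then $\varphi$ is a *recurrence property*, and we take $d=1$. Examples are all safety formulas, $a\,\mathbf U\,b$, $\mathbf{GF}a$, $\mathbf G(a\to\mathbf Fb)$, and their conjunctions and disjunctions. The formula $\mathbf{FG}a$ is not a recurrence property.

Let $\mathcal N$ be the product of $\mathcal M/\alpha$ with the automaton. It has states $X=\Xi\times Q$, uncertainty sets $\mathcal P(x,a)\subseteq\Delta(X)$, and an initial state $x_0$ in which the first label has been read. For $f:X\to[0,1]$, put
$$\mathcal T_af(x)=\sup_{\mu\in\mathcal P(x,a)}\sum_{x'}\mu(x')f(x').$$
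Let $E_i\subseteq X$ be the states of priority $2i-1$, and $G_i$ those of priority at least $2i$. Visits to them are *$i$-requests* and *$i$-grants*. The violation event $\mathrm{Bad}$ occurs exactly when, for some $i$, there are infinitely many $i$-requests and finitely many $i$-grants. The *risk* of a policy $\pi$ of $\mathcal N$ continued from a history $h$, and the optimal risk, are
$$V_\pi(h)=\sup_\theta\Pr\nolimits^h_{\pi,\theta}(\mathrm{Bad}),\qquad \beta^\infty(x)=\inf_\pi V_\pi(x).$$

**Shields.** We use the framework of [1]. A shield has standard Borel spaces $M$ of monitor states and $U$ of auxiliary actions, an initial monitor state, and a Borel update map $M\times\Xi\times U\to M$. It specifies sets $\Gamma(\xi,m)\subseteq\Delta(A\times U)$ with Borel graph.

A shielded policy $\bar\pi$ draws pairs $(a,u)$ as a function of the whole past. The monitor is then updated using $u$ and the new abstract state. Adversaries see the states and actions of $\mathcal M$, and $\Pr_{\bar\pi,\theta}$ denotes their law. The policy is *compliant* if, under every adversary, its distributions almost surely lie in $\Gamma(\alpha(s_t),m_t)$. A shield is

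- *realizable* if every policy that is compliant up to some time has a compliant continuation;
- *sound* if every compliant policy satisfies $\Phi$;
- *$\epsilon$-complete* if for every $\pi$ satisfying $\Phi$ there is a compliant $\bar\pi$ with $\mathrm{TV}(\Pr_{\bar\pi,\theta},\Pr_{\pi,\theta})\le\epsilon$ for all $\theta$, and *complete* if this holds with $\epsilon=0$;
- *$(\epsilon,\gamma)$-optimal* if for every $\pi$ satisfying $\Phi$ there is a compliant $\bar\pi$ with $J^\gamma_\theta(\bar\pi)\ge J^\gamma_\theta(\pi)-\epsilon$ for all $\theta$.

## 3 Probabilistic Shields for ω-Regular Specifications

### 3.1 A Shield with Budgets and Deadlines

The shield needs one object computed offline.

**Definition 1 (Fallback).** A *fallback* is a policy $\sigma:X\to A$ together with a function $\beta:X\to[0,1]$ such that $V_\sigma(x)\le\beta(x)$ and $\mathcal T_{\sigma(x)}\beta(x)\le\beta(x)$ for all $x$.

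Every pair $(\sigma,V_\sigma)$ is a fallback. If the uncertainty sets are polytopes, as in interval models, a fallback with $\beta=\beta^\infty$ exists, and it is computable for rational data [17, Proposition 8 and Theorem 12]. For safety formulas, every inductive value function of [1] gives a fallback, and $\beta^\infty$ is the least fixed point used there (Appendix A). Our setting thus contains that of [1]. From now on, we fix a fallback with $\beta(x_0)\le p$.

Hard deadlines would enforce liveness, but they would destroy completeness. An agent that retries a fair coin until it succeeds has risk zero, yet misses every deadline with positive probability. Missed deadlines must therefore be allowed, and cannot be charged to the risk budget $y$.

We charge them to a second, *renewable* budget. For each $i$, the agent plays a sequence of rounds. It opens a round by naming a number $n_i$. It wins if an $i$-grant comes before the $n_i$-th $i$-request, and loses if that request comes first. A round opened at risk budget $y$ may be lost with probability at most $(1+y)/2$.

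**Definition 2 (The shield $\mathfrak S$).** The monitor tracks the automaton state, and so knows $x\in X$. It is either in a mode $\bot$, or *active* with data $(y,z,k)\in[0,1]\times[0,1]^d\times\mathbb N^d$. Initially it is active, with $y=p$, $z_i=(1+p)/2$ and $k_i=0$.

An auxiliary action is a triple $(v,w,n)$, where $v:X\to[0,1]$ satisfies $v\ge\beta$, where $w_1,\dots,w_d:X\to[0,1]$, and where $n\in\mathbb N_{\ge1}^d$.

1. *Allowed choices.* In an active state, $\Gamma$ contains the distributions $\rho$ over $(a,v,w,n)$ with
$$\mathbb E_\rho[\mathcal T_av(x)]\le y,\qquad \mathbb E_\rho[\mathcal T_aw_i(x)]\le z_i\quad(1\le i\le d).\tag{1}$$
In mode $\bot$, it contains those with $a=\sigma(x)$ almost surely.

2. *Update.* Let $\ell_i=k_i$ if $k_i>0$. If $k_i=0$, a round opens and $\ell_i=n_i$. On reaching $x'$, round $i$ is *won* if $x'\in G_i$, and *lost* if $x'\in E_i$ and $\ell_i=1$. Set $y'=v(x')$ and
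$$(z_i',k_i')=\begin{cases}\big((1+y')/2,\ 0\big)&\text{if round $i$ is won or lost,}\\ \big(w_i(x'),\ \ell_i-\mathbf 1_{E_i}(x')\big)&\text{otherwise.}\end{cases}$$
If some round $i$ is lost with $w_i(x')<1$, the monitor instead enters mode $\bot$ and stays there.

The first inequality in (1) is the constraint of [1]. For a recurrence property, we add one real number and one counter to their monitor.

### 3.2 Soundness and Optimality on Abstractions

**Theorem 1 (Realizability and soundness).** For every ω-regular $\varphi$, the shield $\mathfrak S$ is realizable and sound on $\mathcal M$.

The idea is that the risk budget converges. If its limit is below $1$, the chance of losing a round stays bounded away from $1$, so the agent cannot lose all rounds from some point on. The limit equals $1$ with probability at most $p$.

For the optimality results, let $\delta=\|\beta-\beta^\infty\|_\infty$. With the convention $0/0=0$, define for $D\ge0$
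$$\epsilon(D)=\frac{\delta+D}{\delta+D+p-\beta(x_0)},\qquad \epsilon_0=\epsilon(0).$$
The number $\epsilon_0$ is the error term of [1, Theorem 2]. It vanishes if $\beta=\beta^\infty$.

**Theorem 2 (Completeness and optimality).** Let $\mathcal M$ be conditionally deterministic, let $\varphi$ be ω-regular, and let $\pi$ satisfy $\Phi$.

1. Suppose that (a) $\varphi$ is a recurrence property, or (b) $\mathcal M/\alpha$ is an MDP, or (c) $\pi$ is a finite-memory policy of $\mathcal N$. Then some compliant $\bar\pi$ satisfies
$$\Pr\nolimits_{\bar\pi,\theta}=(1-\epsilon_0)\Pr\nolimits_{\pi,\theta}+\epsilon_0\Pr\nolimits_{\sigma,\theta}\qquad\text{for all }\theta.$$
So in cases (a) and (b), $\mathfrak S$ is $\epsilon_0$-complete and $(K\epsilon_0,\gamma)$-optimal in both reward regimes.
2. If $\gamma<1$, then $\mathfrak S$ is $(K\epsilon_0+\iota,\gamma)$-optimal for every $\iota>0$.
3. If $\beta(x_0)<p$, then for every adversary $\theta$ and every $\iota>0$, some compliant $\bar\pi$ satisfies $\mathrm{TV}(\Pr_{\bar\pi,\theta},\Pr_{\pi,\theta})\le\epsilon_0+\iota$.

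Restricting part 1(a) to safety formulas gives the guarantees of [1, Theorem 2]. Part 3 gives the undiscounted bound, up to any slack, for all of LTL in each fixed environment. What it does not give is one compliant policy that works for all environments. We show next that no shield can provide this.

### 3.3 No Complete Shields beyond Recurrence

Let $I\subset(0,1)$ be a closed interval of positive length. The RMDP $\mathcal M_I$ has states $\Sigma\times\{0,1\}$, labelled by their first component, and actions $\Sigma$. Action $a$ leads to $(a,1)$ with a probability in $I$, and to $(a,0)$ otherwise. The agent thus writes the trace itself, while watching a coin that has no effect on the labels.

**Theorem 3 (Impossibility).** Let $\varphi$ be ω-regular but not a recurrence property, and let $0\le\epsilon<1-p$. For a suitable initial state of $\mathcal M_I$, the following holds for every shield whose compliant policies violate $\varphi$ with probability at most $p$ under each constant bias in $I$.

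1. There is a deterministic policy $\pi$, all of whose paths satisfy $\varphi$, such that every compliant policy departs from $\pi$ with probability greater than $\epsilon$ under some constant bias.
2. There is a countable, conditionally deterministic RMDP with rewards and with quotient $\mathcal M_I$ on which the shield is not $(2B\epsilon,1)$-optimal, and is not $(0,\gamma)$-optimal for any $\gamma\in(0,1)$.

The shield in Theorem 3 need not be computable or have finite memory. As in [1], it is built from the quotient and does not depend on the rewards. The threshold $1-p$ is sharp: one can let the agent act freely with probability $p$, and otherwise impose a policy of risk zero.

**Corollary 1 (The exact limit).** For ω-regular $\varphi$ and $0\le p<1$, the following are equivalent.

1. $\varphi$ is a recurrence property.
2. Every finite RMDP with polytopic uncertainty sets on which $\Phi$ is satisfiable has a realizable, sound and complete shield.
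3. Every such RMDP has a sound shield that is $\epsilon$-complete for some $\epsilon<1-p$.

Indeed, Theorems 1 and 2 with $\alpha=\mathrm{id}$ and $\beta=\beta^\infty$ give $1\Rightarrow2$. The step $2\Rightarrow3$ is immediate, and Theorem 3 gives $3\Rightarrow1$.

## 4 Shielding Unknown MDPs beyond Safety

Now let $\mathcal M$ be an unknown MDP with abstraction $\alpha$. Let $\widehat{\mathcal M}$ be a learned RMDP on $\Xi$ whose uncertainty sets contain the true abstract distributions. Confidence intervals ensure this with high probability [1, Section 4]. We build $\mathfrak S$ from $\widehat{\mathcal M}$, and $\delta$ and $\epsilon(\cdot)$ refer to the learned product.

Let $\eta$ bound the total variation distance between each distribution of $\widehat{\mathcal M}$ and the true one. Let $g$ be the sup-norm distance between the optimal risks of the learned and the true product. We call $\widehat{\mathcal M}$ *graph-preserving* if all its distributions have the true support, with positive entries at least $p_{\min}>0$.

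**Theorem 4 (Unknown MDPs).** For every ω-regular $\varphi$, the shield $\mathfrak S$ is realizable and sound on $\mathcal M$. If $\mathcal M$ is conditionally deterministic, the following also hold.

1. If $\gamma=1$, $S$ is finite and $\widehat{\mathcal M}$ is graph-preserving, then $\mathfrak S$ is $(K\epsilon(D),1)$-optimal for $D=|S||Q|\,\eta/(2p_{\min})$.
2. If $\gamma<1$, then $\mathfrak S$ is $\big(K\gamma^H+K\epsilon(H\eta+g),\gamma\big)$-optimal for every $H\in\mathbb N$. If $\widehat{\mathcal M}$ is graph-preserving, then $g\le|\Xi||Q|\,\eta/(2p_{\min})$.

To compare with [1, Theorem 4], note that its Slater margin satisfies $\kappa\le\delta+p-\beta(x_0)$. Hence $\epsilon(D)\le\epsilon_0+D/(\kappa+D)$, which is the form of the bounds there. For safety formulas, part 2 is therefore at least as strong as theirs. In part 1, their value is $D=\eta H_{\max}$, where the hitting time $H_{\max}$ can be exponential in the number of states. We replace $H_{\max}$ by $|S||Q|/(2p_{\min})$.

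## 5 Conclusion

A renewable budget for missed deadlines extends sound robust shielding to all of LTL, and complete robust shielding to exactly the recurrence properties. Our optimality results retain the conditional determinism assumption of [1]. They show that good compliant policies exist. We have run no experiments, and how easily an agent learns the additional declarations remains open.

## References

[1] E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, F. Fabiano. Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.

[2] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, U. Topcu. Safe reinforcement learning via shielding. AAAI, 2018.

[3] N. Jansen, B. Könighofer, S. Junges, A. Serban, R. Bloem. Safe reinforcement learning using probabilistic shields. CONCUR, 2020.

[4] E. Hamel-De le Court, F. Belardinelli, A. W. Goodall. Probabilistic shielding for safe reinforcement learning. AAAI, 2025.

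[5] M. F. L. Galesloot, T. Rhemrev, N. Jansen. Robust probabilistic shielding for safe offline reinforcement learning. arXiv:2605.10293, 2026.

[6] A. H. Brorholt, M. F. L. Galesloot, N. Jansen, K. G. Larsen, C. Schilling. Adaptive probabilistic shielding by learning MDPs for safe reinforcement learning. arXiv:2608.19836, 2026.

[7] A. W. Goodall, F. Belardinelli. RECREG: Recovery-based shielding for regular safety properties in reinforcement learning. arXiv:2610.23445, 2026.

[8] L. Heck, F. Macák, R. Andriushchenko, M. Češka, S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.

[9] A. Anand, S. P. Nayak, R. Raha, A.-K. Schmuck. Follow the STARs: Dynamic ω-regular shielding of learned policies. arXiv:2505.14689, 2025.

[10] C. Baier, D. Cauquil, C. Chau, S. Klüppelholz, A.-K. Schmuck. Towards actionable strategy certificates in stochastic parity games. arXiv:2609.08529, 2026.

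[11] Y. Falcone, J.-C. Fernandez, L. Mounier. Runtime verification of safety-progress properties. RV, 2009.

[12] M. Jurdziński. Small progress measures for solving parity games. STACS, 2000.

[13] J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. RAIRO-ITA 36, 2002.

[14] A. Abate, M. Giacobbe, D. Roy. Quantitative supermartingale certificates. CAV, 2025.

[15] T. A. Henzinger, K. Mallik, P. Sadeghi, Đ. Žikelić. Supermartingale certificates for quantitative omega-regular verification and control. CAV, 2025.

[16] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33, 1986.

[17] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri, A. Shafiee. Quantitative analysis of ω-regular robust MDPs. arXiv:2608.25968, 2026.

[18] L. H. Landweber. Decision problems for ω-automata. Math. Systems Theory 3, 1969.

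[19] D. P. Bertsekas, S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

[20] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[21] H. Gimbert. Pure stationary optimal strategies in Markov decision processes. STACS, 2007.

[22] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[23] E. Solan. Continuity of the value of competitive Markov decision processes. J. Theoret. Probab. 16, 2003.

[24] K. Chatterjee. Robustness of structurally equivalent concurrent parity games. FoSSaCS, 2012.

## Appendix A. Extended Preliminaries

Policies of $\mathcal N$ are defined on all words in $X(AX)^*$. They are run on $\mathcal M$ by feeding them the abstract history. A policy has *finite memory* if its choice depends only on the state of a deterministic finite automaton reading the history.

For a function $Y$ from histories to $[0,1]$ and a history $h$ ending in $x$, put
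$$(\mathcal B_\pi Y)(h)=\sum_a\pi(a\mid h)\,\mathcal T_a[Y(ha\,\cdot\,)](x).$$
An adversary from $h$ consists of one distribution for each first action, together with freely chosen continuations from the histories $hax'$. Suprema over adversaries can therefore be taken one step at a time. In particular,
$$V_\pi=\mathcal B_\pi V_\pi.\tag{2}$$

**Lemma A.1.** Let $(x_t)$ start in $x$ and be adapted to a filtration $(\mathcal F_t)$. If the law of $x_{t+1}$ given $\mathcal F_t$ lies almost surely in $\mathcal P(x_t,\sigma(x_t))$, then $\Pr(\mathrm{Bad})\le V_\sigma(x)$.

*Proof.* The law of $x_{t+1}$ given only the earlier states is an average of elements of $\mathcal P(x_t,\sigma(x_t))$. As the dimension is finite, it is a finite convex combination of such elements. Draw one element according to this combination, independently at each of the countably many histories. This writes the law of $(x_t)$ as an average of laws $\Pr^x_{\sigma,\theta}$. ∎

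**Lemma A.2.** Let $\mathcal M$ be conditionally deterministic and let $\pi$ satisfy $\Phi$. Then $\pi'=\pi\circ\chi$ is a policy of $\mathcal N$ with $V_{\pi'}(x_0)\le p$, and it has the same law as $\pi$ under every adversary of $\mathcal M$. Moreover, every adversary of $\mathcal M$ induces one of $\mathcal N$ with the same abstract path laws.

*Proof.* The laws agree by the definition of $\chi$. An adversary $\theta$ of $\mathcal M$ induces the adversary that chooses the image of $\theta(\chi(h),a)$ at $(h,a)$. Every adversary of $\mathcal N$ arises in this way: choose preimages of its distributions at the countably many pairs $(\chi(h),a)$, and use a fixed adversary elsewhere. Hence $V_{\pi'}(x_0)\le p$. ∎

**Relation to [1].** For a safety formula, give priority $1$ to the automaton states that accept bad prefixes, and priority $2$ to the others. An inductive value function $\beta$ equals $1$ on the former and satisfies $\min_a\mathcal T_a\beta\le\beta$. Under a minimizing $\sigma$, the process $\beta(x_t)$ is a supermartingale, so $V_\sigma\le\beta$ and $(\sigma,\beta)$ is a fallback. In particular, the least fixed point is at least $\beta^\infty$. By (2), $\beta^\infty$ is itself inductive, so the two are equal.

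Since $\mathcal T_a$ is 1-Lipschitz, the map $\Gamma$ of Definition 2 has a closed graph. The appendix of [1] also asks that $\{(\xi,m):\Gamma(\xi,m)\cap O\neq\emptyset\}$ be Borel for open $O$. The integers $n$ do not occur in (1) and can be truncated. So this set is a countable union of projections of closed sets along compact sets, and is Borel.

## Appendix B. Probabilistic Shields for ω-Regular Specifications

### B.1 Realizability and Soundness

*Proof of Theorem 1.* Every active state that is reached has $y\ge\beta(x)$, because $p\ge\beta(x_0)$ and $v\ge\beta$. The choice $a=\sigma(x)$, $v=\beta$, $w=0$, $n=(1,\dots,1)$ is therefore always allowed. This proves realizability.

Fix a compliant policy and an adversary, and let $\mathcal F_t$ be generated by the full history up to time $t$. Let $\tau$ be the first time in mode $\bot$. Put $\tilde y_0=p$ and $\tilde y_t=v_{t-1}(x_t)$ for $1\le t\le\tau$, and keep $\tilde y$ constant after $\tau$. By (1), $\tilde y$ is a supermartingale in $[0,1]$. It converges almost surely to a limit $\tilde y_\infty$ with $\mathbb E\,\tilde y_\infty\le p$.

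From time $\tau$ on, the agent follows $\sigma$. Applying Lemma A.1 conditionally on each event $\{\tau=t,\ x_t=x\}$ gives
$$\Pr(\mathrm{Bad},\ \tau<\infty)\le\mathbb E[\beta(x_\tau)\mathbf 1_{\tau<\infty}]\le\mathbb E[\tilde y_\infty\mathbf 1_{\tau<\infty}].\tag{3}$$

Now fix $i$. Let $t_j$ be the opening time of the $j$-th round for $i$, or $\infty$ if there is none. Let $L_j$ be the event that this round is lost and the monitor is still active just after that step. Then $L_j\in\mathcal F_{t_{j+1}}$.

Consider the process that equals $z_i$ from time $t_j$ on. At the step where the round ends or the monitor enters $\bot$, give it that step's value $w_i(x')$ and freeze it. By (1), it is a nonnegative supermartingale. It starts at $(1+\tilde y_{t_j})/2$ and ends at $1$ on $L_j$. Hence
$$\Pr(L_j\mid\mathcal F_{t_j})\le(1+\tilde y_{t_j})/2\qquad\text{on }\{t_j<\infty\}.$$
For rational $c<1$ and integers $m,l\ge1$, successive conditioning gives
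$$\Pr\Big(\bigcap_{j=m}^{m+l-1}\big(L_j\cap\{\tilde y_{t_j}\le c\}\big)\Big)\le\Big(\frac{1+c}2\Big)^l.$$
So the intersection over all $j\ge m$ is a null event.

Suppose that $\tau=\infty$, that $\tilde y_\infty<1$, and that there are infinitely many $i$-requests but finitely many $i$-grants. Then every round ends, and all but finitely many are lost. The path thus lies in one of these countably many null events. Taking the union over $i$, we get
$$\Pr(\mathrm{Bad},\ \tau=\infty)\le\Pr(\tilde y_\infty=1,\ \tau=\infty)\le\mathbb E[\tilde y_\infty\mathbf 1_{\tau=\infty}].$$
Adding (3) gives $\Pr(\mathrm{Bad})\le p$. ∎

### B.2 Completeness and Optimality

Fix a policy $\pi$ of $\mathcal N$. From a history $h$, let $N_i$ count the $i$-requests that occur strictly after $h$ and before the next $i$-grant. Put
$$W^i_k(h)=\sup_\theta\Pr\nolimits^h_{\pi,\theta}(N_i\ge k).$$
This is nonincreasing in $k$, and $W^i_0=1$. For $k\ge1$ and $h$ ending in $x$, taking the supremum one step at a time gives
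$$W^i_k(h)=\sum_a\pi(a\mid h)\,\mathcal T_aw^{i,k}_{ha}(x),\qquad w^{i,k}_{ha}(x')=\begin{cases}0&x'\in G_i,\\W^i_{k-1}(hax')&x'\in E_i,\\W^i_k(hax')&\text{otherwise.}\end{cases}\tag{4}$$

**Definition B.1.** A *ledger* for $\pi$ is a function $Y$ from histories to $[0,1]$ such that, for all $h$ and $i$,

- (L1) $\beta(\mathrm{last}(h))\le Y(h)$;
- (L2) $(\mathcal B_\pi Y)(h)\le Y(h)$;
- (L3) $\lim_kW^i_k(h)\le Y(h)$.

For every $\pi$ and $D\ge0$, the function $\min\{1,V_\pi+\delta+D\}$ satisfies (L1), because $V_\pi(h)\ge\beta^\infty(\mathrm{last}(h))$. It satisfies (L2) by (2). The difficulty is (L3), which requires exchanging a limit with the supremum over adversaries.

**Lemma B.1.** If $d=1$, or $\mathcal N$ is an MDP, or $\pi$ has finite memory, then $\lim_kW^i_k\le V_\pi$. In these cases $\min\{1,V_\pi+\delta\}$ is a ledger for $\pi$. Moreover, $\beta\circ\mathrm{last}$ is always a ledger for $\sigma$.

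*Proof.* Drop the index $i$ and put $W=\lim_kW_k$. On $\{N\ge k\}$, let $h^{(k)}$ be the history at the $k$-th request. Define
$$\mathcal Rf(h)=\sup_\theta\mathbb E^h_{\pi,\theta}\big[\mathbf 1_{N\ge1}\,f(h^{(1)})\big].$$
Conditioning on $h^{(1)}$ gives $W_{k+1}\le\mathcal RW_k$. In each of the three cases, $\mathcal RW_k(h)\to\mathcal RW(h)$:

- If $d=1$, every step is a request or a grant. So $h^{(1)}$ is one of the finitely many one-step extensions of $h$, and on these $W_k\to W$ uniformly.
- If $\mathcal N$ is an MDP, there is one adversary, and dominated convergence applies.
- If $\pi$ has finite memory, $W_k$ depends only on the last state and the memory state. So $W_k\to W$ uniformly.

Hence $W\le\mathcal RW$. Fix $\iota>0$. Consider an adversary that, from $h^{(j-1)}$ until the next request, attains the supremum defining $\mathcal RW(h^{(j-1)})$ up to $\iota2^{-j}$, where $h^{(0)}=h$. By induction on $k$,
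$$\Pr(N\ge k)\ge\mathbb E\big[\mathbf 1_{N\ge k}W(h^{(k)})\big]\ge W(h)-\iota\sum_{j=1}^k2^{-j}.$$
Since $\{N=\infty\}\subseteq\mathrm{Bad}$, this gives $V_\pi(h)\ge W(h)-\iota$. Let $\iota\to0$.

The last claim follows from Definition 1 and the finite-memory case applied to $\sigma$. ∎

**Lemma B.2 (Simulation).** Let $\pi_1,\dots,\pi_m$ have ledgers $Y_1,\dots,Y_m$. Let $D\ge0$, and let $\lambda$ be a probability vector with $\sum_j\lambda_jY_j(x_0)\le p+\delta+D$. Then some compliant $\bar\pi$ satisfies
$$\Pr\nolimits_{\bar\pi,\theta}=(1-\epsilon(D))\sum_j\lambda_j\Pr\nolimits_{\pi_j,\theta}+\epsilon(D)\Pr\nolimits_{\sigma,\theta}\qquad\text{for all }\theta.$$
This holds whatever the dynamics of the model on which the shield runs.

*Proof.* Add $\pi_0=\sigma$ with ledger $\beta\circ\mathrm{last}$ and weight $\epsilon(D)$, and scale the other weights by $1-\epsilon(D)$. The new weights $\lambda'$ satisfy
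$$\sum_j\lambda'_jY_j(x_0)\le(1-\epsilon(D))(p+\delta+D)+\epsilon(D)\beta(x_0)=p.$$

We first describe how to play one policy $\pi$ with ledger $Y$. For each $h$ and $i$, choose $n_i(h)\ge1$ with
$$W^i_{n_i(h)}(h)\le(1+Y(h))/2.\tag{5}$$
This is possible by (L3) if $Y(h)<1$, and trivially otherwise. Any larger integer also works.

At history $h$, declare $n=n(h)$, which determines the numbers $\ell_i$. Draw $a$ from $\pi(\cdot\mid h)$, and declare $v=Y(ha\,\cdot\,)$ and $w_i=w^{i,\ell_i}_{ha}$. By (L1), $v\ge\beta$. By (L2) and (4), the left sides of (1) are at most $Y(h)$ and $W^i_{\ell_i}(h)$.

Consider any successor $h'=hax'$. Then $y'=Y(h')$, and:

- If round $i$ continues, then $z_i'=W^i_{k_i'}(h')$.
- If it ends, then $z_i'=(1+Y(h'))/2\ge W^i_{n_i(h')}(h')$.
- If it is lost, then $w_i(x')=W^i_0(h')=1$, so the monitor stays active.

Thus (1) holds at every step after the first.

The policy $\bar\pi$ draws $j$ from $\lambda'$ at the first step and then plays $\pi_j$ in this way. We choose the first declarations $n(x_0)$ to be distinct for distinct $j$. The history then records $j$, so $\bar\pi$ is a well-defined policy. At the first step, the left sides of (1) are at most $\sum_j\lambda_j'Y_j(x_0)\le p$ and, by (5), at most $(1+p)/2$. So $\bar\pi$ is compliant, and its law is the stated mixture. ∎

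**Lemma B.3 (Switching).** Let $\tau$ be a stopping time, possibly infinite, and let $(b_t)$ be integers. Suppose that on every path, for all $t$ and $i$, at most $b_t$ $i$-requests occur in $(t,\tau]$ before the first $i$-grant after $t$. Let $Y$ satisfy (L1) up to time $\tau$ and (L2) before time $\tau$.

Let $\pi^\tau$ follow $\pi$ until $\tau$. Afterwards, let it continue with $\pi$ if $Y(h_\tau)=1$, and with $\sigma$ otherwise. Then $\pi^\tau$ has a ledger $Y'$ with $Y'(x_0)\le Y(x_0)$.

*Proof.* Put $Y'=Y$ before $\tau$. From $\tau$ on, put $Y'=1$ in the first case and $Y'=\beta\circ\mathrm{last}$ in the second. Conditions (L1) and (L2) hold, since $Y'(h_\tau)\le Y(h_\tau)$. From $\tau$ on, (L3) holds by Lemma B.1.

Let $h$ have length $t<\tau$, and let $W$ refer to $\pi^\tau$. If $N_i\ge b_t+k$ with $k\ge1$, then $\tau<\infty$ and at least $k$ of the counted requests occur after $\tau$. Hence
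$$W^i_{b_t+k}(h)\le\sup_\theta\mathbb E^h\big[\mathbf 1_{\tau<\infty}W^i_k(h_\tau)\big].$$
As $X$ is finite and $\sigma$ is memoryless, $W^i_k(h_\tau)\le Y'(h_\tau)+o(1)$ uniformly in $h_\tau$ as $k\to\infty$. By (L2) and optional stopping, the right side is at most $Y'(h)+o(1)$. This proves (L3) at $h$. ∎

*Proof of Theorem 2.* By Lemma A.2, we may take $\pi$ to be a policy of $\mathcal N$ with $V_\pi(x_0)\le p$.

*Part 1.* Apply Lemma B.1, and then Lemma B.2 with $m=1$ and $D=0$.

*Part 2.* Apply Lemma B.3 with $Y=\min\{1,V_\pi+\delta\}$, the constant time $\tau=H$, and $b_t=H$. The returns of $\pi$ and $\pi^\tau$ differ by at most $K\gamma^H$ under every adversary. Lemma B.2 costs a further $K\epsilon_0$. Choose $H$ with $K\gamma^H\le\iota$.

*Part 3.* By Lemma A.2, regard $\theta$ as an adversary of $\mathcal N$, and work under $\Pr_{\pi,\theta}$. Take $D>0$, put $Y=\min\{1,V_\pi+\delta+D\}$, and let $\tau_1$ be the first time with $Y(h_t)=1$. We have $V_\pi(h_t)\ge\Pr(\mathrm{Bad}\mid h_t)$, and the right side tends to $\mathbf 1_{\mathrm{Bad}}$ by Lévy's zero-one law. So $\tau_1<\infty$ almost surely on $\mathrm{Bad}$.

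Let $N_{i,t}$ count the $i$-requests in $(t,\tau_1]$ before the first $i$-grant after $t$. It is finite if $\tau_1<\infty$ or the path is not in $\mathrm{Bad}$, and hence almost surely. Choose $b_t\ge1$ with $\Pr(\max_iN_{i,t}\ge b_t)\le D2^{-t-1}$. Let $\tau_2$ be the first time at which one of these running counts reaches its bound, so that $\Pr(\tau_2<\infty)\le D$.

Lemma B.3 applies to $\tau=\min(\tau_1,\tau_2)$, and $\pi^\tau$ agrees with $\pi$ unless $\tau_2<\infty$. Lemma B.2 now gives a compliant policy whose law under $\theta$ is within $D+\epsilon(D)$ of that of $\pi$. Since $\beta(x_0)<p$, this bound tends to $\epsilon_0$ as $D\to0$. ∎

### B.3 Impossibility

*Proof of Theorem 3.* We attach a policy to every tree on $\mathbb N$, in such a way that the policy is acceptable exactly when the tree has no infinite branch. We then show that the trees whose policies a shield can approximate form an analytic set.

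*Step 1: three words.* A *loop* of a deterministic automaton is the set of states visited by a reachable nonempty closed walk. By Landweber's theorem [18], the language is a recurrence property if and only if every loop containing an accepting loop is accepting. So our automaton has an accepting loop inside a rejecting loop.

Pick a state $q$ of the smaller loop. Choose nonempty words $\mathsf s,\mathsf g,\mathsf b$ such that $\mathsf s$ leads to $q$, while $\mathsf g$ and $\mathsf b$ lead from $q$ to $q$, visiting exactly the accepting and the rejecting loop respectively. A trace made of $\mathsf s$ followed by blocks $\mathsf g$ and $\mathsf b$ satisfies $\varphi$ exactly when it has finitely many blocks $\mathsf b$. Start $\mathcal M_I$ in a state labelled by the first letter of $\mathsf s$.

*Step 2: reading the bias.* Fix $0<\iota<1-p-\epsilon$. For an infinite binary sequence $c$, put
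$$\vartheta_c=\min I+|I|\sum_{j\ge1}2c_j3^{-j}\in I.$$
If $c_j\ne c_j'$, then $|\vartheta_c-\vartheta_{c'}|\ge|I|3^{-j}$.

By Chebyshev's inequality, there are $m_1<m_2<\cdots$ such that, under every constant bias $\vartheta$, the mean $f_j$ of the first $m_j$ tosses satisfies $|f_j-\vartheta|<|I|3^{-j}/2$ with probability at least $1-\iota2^{-j}$. At time $m_j$, set $\hat c_j=1$ if $|f_j-\vartheta_{c'}|<|I|3^{-j}/2$ for some $c'$ with $c'_j=1$, and set $\hat c_j=0$ otherwise. Under bias $\vartheta_c$, we then have $\hat c=c$ with probability at least $1-\iota$, whatever the agent does. We read a binary word $0^{r_1}10^{r_2}1\cdots$ as the list of integers $r_1,r_2,\dots$

*Step 3: policies from trees.* A *tree* is a prefix-closed set $T$ of finite sequences of natural numbers. Trees form a closed subset of $2^{\mathbb N^{<\omega}}$. The deterministic policy $\pi_T$ first completes $\mathsf s$ and then writes blocks. Suppose that it has written $l$ blocks $\mathsf b$ so far. Its next block is $\mathsf b$ if $r_1,\dots,r_{l+1}$ have already been decoded from $\hat c$ and $(r_1,\dots,r_{l+1})\in T$. Otherwise its next block is $\mathsf g$. Each decision depends on finitely many membership queries to $T$.

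If $\pi_T$ writes $\mathsf b$ infinitely often, the decoded list is an infinite branch of $T$. So for well-founded $T$, every path of $\pi_T$ satisfies $\varphi$. Conversely, if $c$ encodes an infinite branch of $T$ and $\hat c=c$, then $\pi_T$ violates $\varphi$.

Let $\mathcal G$ be the set of trees $T$ for which some compliant policy follows $\pi_T$ forever with probability at least $1-\epsilon$ under every constant bias. Every $T\in\mathcal G$ is well-founded. Otherwise, let $c$ encode a branch. Under $\vartheta_c$, that compliant policy would violate $\varphi$ with probability at least $1-\epsilon-\iota>p$.

*Step 4: $\mathcal G$ is analytic.* Fix $\vartheta_*\in I$. On each finite horizon, the law of a shielded policy under any adversary is absolutely continuous with respect to its law under bias $\vartheta_*$. So a policy is compliant exactly when it is compliant under $\vartheta_*$.

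Let $\mathcal C$ be the set of laws on $(A\times U\times\{0,1\})^{\mathbb N}$ of compliant policies under $\vartheta_*$. States and monitor states are Borel functions of the preceding coordinates. By measurable disintegration [19, Proposition 7.27], there are jointly Borel maps $\rho_t(\nu,\bar h)$ such that, for every law $\nu$, the kernel $\rho_t(\nu,\cdot)$ is a conditional law of $(a_t,u_t)$ given the past $\bar h_t$. Then $\nu\in\mathcal C$ if and only if, for every $t$:

- under $\nu$, the $t$-th toss has bias $\vartheta_*$ and is independent of all earlier coordinates; and
- $\nu\{\rho_t(\nu,\bar h_t)\in\Gamma(s_t,m_t)\}=1$, where $m_t$ is the monitor state.

Necessity is clear. For sufficiency, the kernels $\rho_t(\nu,\cdot)$ form a compliant policy with law $\nu$.

The first condition amounts to countably many linear equations in $\nu$. The second is Borel, because $\nu\mapsto\nu(F_\nu)$ is Borel for every Borel set $F$ with sections $F_\nu$ [20, Theorem 17.25]. Hence $\mathcal C$ is Borel.

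Consider a policy with law $\nu$ under $\vartheta_*$. Under bias $\vartheta$, it follows $\pi_T$ for $t$ steps with probability
$$F_t(T,\nu,\vartheta)=\sum_h\nu(h)\Big(\frac{\vartheta}{\vartheta_*}\Big)^{\#_1(h)}\Big(\frac{1-\vartheta}{1-\vartheta_*}\Big)^{\#_0(h)}.$$
Here $h$ ranges over the finitely many histories of $\mathcal M_I$ of length $t$ that agree with $\pi_T$, and $\#_0,\#_1$ count the outcomes of the tosses. The function $F_t$ is Borel in $(T,\nu)$ and continuous in $\vartheta$. Therefore $\mathcal G$ is the projection of the Borel set
$$\{(T,\nu):\nu\in\mathcal C,\ F_t(T,\nu,\vartheta)\ge1-\epsilon\text{ for all }t\text{ and all rational }\vartheta\in I\},$$
and so it is analytic.

*Step 5: conclusion.* The well-founded trees form a complete coanalytic set, which is not analytic [20, Theorems 27.1 and 14.11]. By Steps 3 and 4, some well-founded $T$ lies outside $\mathcal G$. The policy $\pi=\pi_T$ proves part 1.

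For part 2, unfold $\mathcal M_I$ into its tree of histories, and let $\alpha$ return the last state. This RMDP is countable and conditionally deterministic, its quotient is $\mathcal M_I$, and it has the same compliant policies. Give reward $B>0$ at time $0$, and subtract $2B$ at the first departure from $\pi$. Total returns are $\pm B$, and $\pi$ earns $B$ for every $\gamma$. By part 1, each compliant policy has a bias under which it earns less than $B-2B\epsilon$ for $\gamma=1$, and less than $B$ for $\gamma<1$. ∎

## Appendix C. Probabilistic Shielding for Unknown MDPs

A policy is *positional* if it is memoryless and deterministic. We use Gimbert's theorem [21]: in a finite MDP, every bounded measurable payoff that is prefix-independent and submixing has a positional policy that is optimal from all states. *Submixing* means that a shuffle of two sequences pays at most the larger of their payoffs. Any function of the largest priority seen infinitely often has both properties.

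The next lemma is the classical perturbation argument used in [23, 24].

**Lemma C.1.** Consider a Markov chain with $n$ states and a parity condition. Suppose that at each step an adversary may replace the current row by a distribution whose entries are within factors $e^{\pm r}$ of it. Then $\Pr(\mathrm{Bad})$ increases by at most $nr/2$.

*Proof.* The permitted rows form polytopes. The adversary thus controls a finite MDP whose actions are their vertices, and it has an optimal positional policy. So it suffices to compare two Markov chains with the same graph.

In both, $\Pr(\mathrm{Bad})$ is the probability of reaching a rejecting bottom component. By the forest formula [22, Chapter 6, Lemma 3.3], it equals $F_1/(F_0+F_1)$, where $F_0$ and $F_1$ are sums of products of at most $n$ transition probabilities. If $F_0$ or $F_1$ vanishes, it does so in both chains. Otherwise $\log(F_1/F_0)$ changes by at most $2nr$. The logistic function is $\frac14$-Lipschitz, which gives the bound. ∎

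**Lemma C.2.** Consider a finite MDP with a parity condition, in which the total reward converges on every path. For every policy, some convex combination of positional policies has at least the same return and at most the same risk.

*Proof.* By separation in the plane, it suffices to show that $c_1\sum_tR(s_t,a_t)-c_2\mathbf 1_{\mathrm{Bad}}$ has an optimal positional policy for all $c_1,c_2\ge0$. Restrict to reachable states. If $(s,a)$ has a successor in the strongly connected component of $s$, then some path uses $(s,a)$ infinitely often, so $R(s,a)=0$.

Treat the components from the bottom up. In each, replace every exit $(s,a,s')$ by an absorbing state with a fresh priority. Its payoff is $c_1R(s,a)$ plus the optimal value of $s'$. The payoff in the resulting MDP is a function of the largest priority seen infinitely often, so Gimbert's theorem applies. Together, the positional policies of the components are optimal. ∎

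*Proof of Theorem 4.* The proof of Theorem 1 uses only that each abstract transition law lies in the corresponding uncertainty set. It therefore gives realizability and soundness on $\mathcal M$. Below, Lemmas B.1–B.3 are applied to the learned product. Let $\pi$ satisfy $\Phi$ on $\mathcal M$.

In the graph-preserving case, corresponding positive entries differ by at most $\eta$ and are at least $p_{\min}$. Their ratio is thus within $e^{\pm r}$, where $r=\eta/p_{\min}$.

*Part 1.* Apply Lemma C.2 on $S\times Q$. It gives positional policies $\pi_j$ and weights $\lambda_j$ whose average return is at least that of $\pi$, and whose average true risk is at most $p$.

By conditional determinism, a reachable concrete state, an action and a possible abstract successor determine the concrete successor. The learned model has the true supports, so each $\pi_j$ is a finite-memory policy of the learned product, with memory $S\times Q$. By Lemma C.1, its risk there exceeds its true risk by at most $|S||Q|r/2=D$.

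Lemma B.1 gives ledgers with $\sum_j\lambda_jY_j(x_0)\le p+\delta+D$. Lemma B.2 then gives a compliant policy that loses at most $K\epsilon(D)$.

*Part 2.* By Lemma A.2, take $\pi$ to be a policy of the true product, and let $V$ be its risk there. For $|h|\le H$, put
$$Y(h)=\min\{1,\ V(h)+\delta+g+(H-|h|)\eta\}.$$
Condition (L1) holds because $\beta$ exceeds the true optimal risk by at most $\delta+g$. Replacing a true distribution by a learned one changes the mean of a $[0,1]$-valued function by at most $\eta$. Together with (2) for the true product, this gives (L2) for $|h|<H$.

Apply Lemma B.3 with $\tau=H$, and then Lemma B.2 with $D=H\eta+g$. The total loss is at most $K\gamma^H+K\epsilon(H\eta+g)$.

Finally, the learned optimal risk is at least the true one, because the true model is among the adversary's options. In the graph-preserving case, Lemma C.1 applied to a risk-optimal positional policy of the true product gives $g\le|\Xi||Q|r/2$. ∎
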